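# The Price of a Single Conferencing Round in the Multiple Access Diamond Channel with Equal Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** A central processor feeds $K$ base stations through links of capacity $C$. The base stations confer over pairwise links of capacity $C_0$ and then transmit to one user over a discrete memoryless multiple access channel (MAC). Dikshtein, Saeedi Bidokhti and Shamai (2022) bounded the capacity for two and three base stations that confer for a single round. We determine the worst-case cost of this restriction in conferencing capacity. For every MAC, one round over links of capacity $(2-2/K)C_0$ does at least as well as any number of rounds over links of capacity $C_0$. For $K\ge3$ no smaller factor works, even for symmetric deterministic MACs. We also give a single-letter upper bound that is specific to one round. On a three-relay example it is within one bit of capacity, while the earlier upper bound is too large by a factor approaching $12/11$. Finally, for all $K\ge3$ and $r\ge1$, we construct a symmetric deterministic MAC and equal link capacities for which $r+1$ rounds strictly outperform $r$ rounds.

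## I. Introduction

In the downlink of a cloud radio access network, a central processor (CP) encodes the data and several base stations (BSs) transmit it. When the fronthaul is scarce, links between the BSs offer a second way to coordinate their signals. Each round of communication over these links adds delay, so it matters how much is lost by allowing only one.

With a single user, this network is the multiple access diamond channel [2]. Its capacity is unknown in general. Lower bounds based on Marton coding and upper bounds based on an auxiliary channel were given for two relays in [3], [4], and for symmetric networks with more relays in [5].

Conferencing was added to the two-relay network in [6], where a relay may respond to what it hears, and in [7], where it may not. Dikshtein, Saeedi Bidokhti and Shamai [1] adopted the latter one-round model and extended it to three relays. Their Remark 1 points out the difference between the two models, but their capacities are not compared.

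For a MAC with two conferencing encoders and independent messages, one round is optimal [8]. Noorzad, Effros and Langberg [9] showed that a second round can help three encoders, in a network where two of them have no direct link. Rounds also matter in interference networks with local links [10] and in two-party computation [11], [12]. In all these problems the terminals' initial knowledge is prescribed. In our network all BSs are directly connected, and the CP chooses what each one knows and can predict the entire conference.

In this work we compare one round with many, for equal fronthaul links and equal conferencing links.

- For every MAC, multiplying the conferencing capacity by $2-2/K$ compensates for the loss of all interaction (Theorem 1). With the links unchanged, one round retains at least a fraction $(3K-2)/(4K-4)$ of the capacity (Corollary 1).
- For $K\ge3$ the factor $2-2/K$ is optimal, even among symmetric MACs (Theorem 3). For three relays it is $4/3$.
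- The upper bounds of [1] hold for any number of rounds, so they cannot detect this loss. We give a bound that does (Theorem 2 and Proposition 1).
- For $K\ge3$, every additional round strictly increases the capacity of some symmetric network (Theorem 4).

## II. Problem Formulation

The network has one CP, $K\ge2$ BSs and one user, who observes the output of a discrete memoryless MAC $P_{Y|X_1\cdots X_K}$. Logarithms are binary and $[K]=\{1,\dots,K\}$. An $r$-round code of length $n$ conveys a uniform message $M$ in three phases.

1. *CP to BSs.* BS $k$ receives an index $W_k$, a function of $M$ with at most $2^{nC}$ values.
2. *Conferencing.* In round $t=1,\dots,r$, every BS $j$ sends an index $W_{kj}^{(t)}$ to every BS $k\ne j$. This index is a function of $W_j$ and of what BS $j$ received in earlier rounds. The alphabets are fixed, and on each directed link the product of their sizes is at most $2^{nC_0}$.
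3. *BSs to the user.* Let $T_k$ be the list of all indices received by BS $k$, including $W_k$. BS $k$ transmits a function $X_k^n$ of $T_k$, and the user forms an estimate $\hat M$ from $Y^n$.

Let $\mathcal C_r(C,C_0)$ be the supremum of the rates achievable with vanishing average error probability. For $\mathcal C_\infty$ the number of rounds is unrestricted and may grow with $n$. Thus
$$\mathcal C_1\le\mathcal C_2\le\dots\le\mathcal C_\infty\le KC .$$
By Fano's inequality, a bound on $I(M;Y^n)/n$ that holds for all $r$-round codes also bounds $\mathcal C_r$.

As in [5], a MAC is *symmetric* if its input alphabets coincide and permuting the inputs does not change the law of the output.

**Remark 1.** The equal-link networks of [1] correspond to $K\in\{2,3\}$ and $r=1$. Theorem 1 and Corollary 1 also hold, with the same proofs, for the Gaussian MAC with average power constraints considered there.

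## III. The Case of One Round

### A. Lower Bounds

The scheme starts from an arbitrary interactive code. The CP computes the whole conference and gives its transcript to one BS, called the hub. The hub tells every other BS what that BS would have sent and received. Each fronthaul index is compressed using this information, and the saving pays for the transcript. The BSs take turns as the hub.

**Theorem 1.** *Let $c=(K-1)C_0$ and $\mu=\min\{C,c\}$. For every MAC,*
$$\mathcal C_\infty(C,C_0)\le \mathcal C_1\Big(C,\frac{c+\mu}{K}\Big)\le \mathcal C_1\Big(C,\Big(2-\frac2K\Big)C_0\Big).$$

Time sharing with direct delivery from the CP gives a bound for unchanged links.

**Corollary 1.** *For every MAC,*
$$\mathcal C_1(C,C_0)\ge\frac{3K-2}{4K-4}\,\mathcal C_\infty(C,C_0).$$

Both proofs are given in Appendix A. For $K=2$ they show that interaction never helps, in parallel with Willems' result [8].

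### B. Upper Bound

In one round, BS 1 can influence BS 2 only through their direct link. Revealing just $K$ of the $K(K-1)$ conferencing indices therefore separates these two BSs.

**Lemma 1.** *For every one-round code there is a function $Q$ of $M$ such that*
$$H(Q)\le nKC_0,\qquad I(X_1^n;X_2^n|Q)\le nKC-I(M;Y^n).$$

At rates near $KC$, the variable $Q$ plays the role of Wyner's common information [13]. Combining Lemma 1 with the auxiliary-channel method of [4] gives a single-letter bound.

**Theorem 2.** *For every MAC and every channel $P_{V|X_1X_2}$ with a finite output alphabet,*
$$2\,\mathcal C_1(C,C_0)\le K(C+C_0)+\max_{P_{X_{[K]}}}\big[I(X_{[K]};Y|V)+I(X_1;V|X_2)+I(X_2;V|X_1)\big],$$
*where $V$ and $Y$ are conditionally independent given the inputs.*

The proofs are given in Appendix B. For $K=2$, this bound is implied by [1, Thm. 1].

**Remark 2.** The upper bounds of [1] all follow from the multi-letter bound [1, Thm. 5]. With $W_c$ denoting the conference transcript, its proof uses three properties:

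- $X_k^n$ is a function of $(W_k,W_c)$.
- Conditioning on $W_c$ does not increase the total correlation $\sum_kH(W_k)-H(W_{[K]})$.
- $H(W_c|W_{\mathcal S})/n$ is at most the total outgoing capacity of the BSs outside $\mathcal S$.

All three hold for interactive codes. The second follows one index at a time, because conditioning on a function $F$ of $W_j$ lowers the total correlation by $\sum_{k\neq j}I(W_k;F)$. Hence the upper bounds of [1] are never below $\mathcal C_\infty$.

### C. Example: Equality MAC

Let $b$ be a positive integer, $C=(K-1)b$ and $C_0=b$. The inputs $X_1,X_2$ are words of $2C$ bits, and $X_3,\dots,X_K$ are words of $C$ bits. The output is $Y=(V,X_3,\dots,X_K)$, where $V=X_1$ if $X_1=X_2$ and $V$ is an erasure otherwise.

**Proposition 1.** *For this MAC, $\mathcal C_2(C,C_0)=KC$, and for every $C_0'\ge0$,*
$$\mathcal C_1(C,C_0')\le (K-1)C+\tfrac K2C_0'+1 .$$
*For $K=3$, we have $\mathcal C_2(C,C_0)=6b$ and $5.5b\le\mathcal C_1(C,C_0)\le5.5b+1$.*

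The proof is given in Appendix C. By Remark 2, the three-relay upper bound of [1] is at least $6b$ here, whereas Theorem 2 is within one bit of capacity.

Letting $b\to\infty$ also shows that the factor $2-2/K$ cannot be reduced. This example relies on unequal roles, since BSs $3,\dots,K$ have nothing to share and can lend their links to BSs 1 and 2. We next remove this asymmetry.

## IV. The Case of Symmetric MACs

Both constructions in this section have the following form. Let $\mathcal Z$ be a finite set of *configurations*, and let $x_1,\dots,x_K$ be maps on $\mathcal Z$ that together determine the configuration. The associated *agreement MAC* has the common input alphabet $\{(k,x_k(z)):k\in[K],z\in\mathcal Z\}$. It outputs $z$ if its inputs are $(1,x_1(z)),\dots,(K,x_K(z))$ in some order, and an erasure otherwise. It is deterministic and symmetric.

Throughout, $q$ is a prime power, $\ell=\log q$, and $\langle\cdot,\cdot\rangle$ is the standard bilinear form over $\mathbb F_q$.

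### A. One Round versus Two

Let $s\ge2$ be even. A configuration assigns a vector $u_{jk}=u_{kj}\in\mathbb F_q^s$ to each pair of BSs. The map $x_k$ lists the vectors $u_{kj}$ for $j\ne k$, and the products $\langle u_{kj},u_{ij}\rangle$ for distinct $i,j\ne k$. Set
$$C=\tfrac12(K-1)s\ell,\qquad C_0=\big(\tfrac s2+K-2\big)\ell .$$

**Theorem 3.** *Let $K\ge3$ and $\kappa=\log(K!+1)$. For this symmetric MAC, $\mathcal C_2(C,C_0)=KC$, and for every $C_0'\ge0$,*
$$\mathcal C_1(C,C_0')\le KC-\frac{(K-1)s\ell-KC_0'}{s+1}+K-2+\kappa .\tag{1}$$
*Consequently, for every $0\le\alpha<2-2/K$ there are $s$ and $q$ with $\mathcal C_1(C,\alpha C_0)<\mathcal C_2(C,C_0)$.*

The proof is given in Appendix E.

### B. Any Number of Rounds

Fix $r\ge1$ and let $m=2r+2$. For every triple of BSs, take three disjoint paths with $m$ edges each. Label the vertices of each path periodically by the three members of the triple, so that each member labels the middle vertex of one path.

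A configuration assigns a vector in $\mathbb F_q^4$ to every edge, subject to two rules:

- Adjacent edges carry vectors with product $1$.
- Edges two positions apart on a path carry different vectors.

The map $x_k$ lists the vectors on the edges that have an endpoint labelled $k$. Set
$$C=\binom{K-1}{2}(3m+1)\ell,\qquad C_0=2m(K-2)\ell .$$

**Theorem 4.** *Let $K\ge3$ and $r\ge1$. There is $\gamma>0$, depending only on $K$ and $r$, such that this symmetric MAC satisfies*
$$\mathcal C_{r+1}(C,C_0)\ge KC-3m\binom K3,\qquad \mathcal C_r(C,C_0)\le KC-\gamma\ell+1 .$$
*In particular, $\mathcal C_r(C,C_0)<\mathcal C_{r+1}(C,C_0)$ for all sufficiently large $q$.*

The proof is given in Appendix F. The achievability scheme builds each path outward from its middle. The converse runs an arbitrary nearly optimal code backward, and shows that one round accounts for at most one edge at each end of a path.

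## V. Conclusions and Discussion

For equal links and $K\ge3$, the worst-case price of a single round is exactly a factor $2-2/K$ in conferencing capacity. One round is optimal for two BSs, whereas for three or more no fixed number of rounds is optimal for all symmetric MACs.

We have not determined the worst-case loss in rate. For $K=3$, Corollary 1 and Proposition 1 place the infimum of $\mathcal C_1/\mathcal C_\infty$ between $7/8$ and $11/12$. Our separating examples are discrete and have large alphabets, and they do not decide whether interaction helps on the Gaussian MAC.

## Appendix

### A. Proofs of Theorem 1 and Corollary 1

Assume $C,C_0>0$, since otherwise the claims are trivial. Fix a code of length $n$ with any number of rounds.

*Entropy bounds.* Let $O_k^{(t)}$ be the indices sent by BS $k$ in round $t$. Let $N_k^{(t)}$ be the conferencing indices it has sent or received through round $t$, and let $N_k$ be the final list. Put $\Pi=(N_1,\dots,N_K)$ and define
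$$n\beta_k=\sum_tH\big(O_k^{(t)}\,\big|\,N_k^{(t-1)}\big).$$
The chain rule over rounds gives
$$H(\Pi)\le n\sum_k\beta_k,\qquad H(N_k)\le n(\beta_k+c).\tag{2}$$
Since $O_k^{(t)}$ is a function of $(W_k,N_k^{(t-1)})$,
$$I(W_k;N_k)\ge\sum_tI\big(W_k;O_k^{(t)}\,\big|\,N_k^{(t-1)}\big)=n\beta_k .$$
Therefore
$$H(W_k|N_k)\le n(C-\beta_k).\tag{3}$$
This gives $\beta_k\le C$, and the capacities of the outgoing links give $\beta_k\le c$. Hence $\beta_k\le\mu$.

*Outer code.* Regard $M\to\hat M$ as a discrete memoryless channel. The constant-composition coding theorem [18] provides codes for it of length $L\to\infty$, with vanishing error and rate approaching $I(M;\hat M)$, whose codewords contain every value of $M$ equally often. The concatenated code has the same average input powers as the inner code. By Fano's inequality, suitable inner codes make its rate approach $\mathcal C_\infty(C,C_0)$.

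An outer codeword induces length-$L$ sequences $\mathbf\Pi,\mathbf N_k,\mathbf W_k$, whose joint type is exactly the law of the corresponding inner variables. A type class has size at most $2^{LH}$, where $H$ is the entropy of the type, and the same holds for conditional types. So (2) and (3) give fixed-length descriptions with the following rates per MAC use:

- $\mathbf\Pi$ at rate $\sum_k\beta_k$;
- $\mathbf N_k$ at rate $\beta_k+c$;
- $\mathbf W_k$ given $\mathbf N_k$ at rate $C-\beta_k$.

Split the last description into a first part of rate $\mu-\beta_k$ and a second part of rate $C-\mu$.

*Delivery.* The CP sends the hub the description of $\mathbf\Pi$ and all $K$ first parts, at total rate $K\mu$. It sends each second part directly to the BS concerned. The hub computes $\mathbf N_k$ and sends its description to BS $k$ together with that BS's first part, at total rate $c+\mu$. After this single round, every BS $k$ knows $(\mathbf N_k,\mathbf W_k)$ and hence its channel inputs.

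Send $K$ outer codewords, each with a different hub. The average fronthaul load is $\mu+(C-\mu)=C$, and the average load of a conferencing link is $(c+\mu)/K$. Rounding costs a bounded number of bits per link. These are recovered by appending a bounded number of idle inner blocks, in which each BS sends a fixed codeword (one of least energy in the Gaussian case). This proves Theorem 1.

*Proof of the corollary.* Use the scheme above for a fraction $v=\min\{1,KC_0/(c+\mu)\}$ of the time. For a further fraction $(1-v)C/(C+c)$, let the CP send all of $T_k$ directly to BS $k$, at rate $C+c$. Both link constraints are met. The unused fraction is $(1-v)x$, where $x=c/(C+c)$.

If $C\ge c$, then $v=K/(2K-2)$ and $x\le1/2$. If $C<c$, then $x>1/2$ and the unused fraction is $x\big(1-\frac{K}{K-1}x\big)^+$, which is nonincreasing for $x\ge1/2$. In both cases it is at most $(K-2)/(4K-4)$. ∎

### B. Proofs of Lemma 1 and Theorem 2

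Drop the round index. Let $Q=(W_{21},W_{12},W_{13},\dots,W_{1K})$ and $W'=(W_2,\dots,W_K)$. Clearly $H(Q)\le nKC_0$.

Given $Q$, the sequence $X_1^n$ is a function of $W_1$. Because there is only one round, $W_{2j}$ is a function of $W_j$, so given $Q$ the sequence $X_2^n$ is a function of $W'$. Moreover, $Q$ consists of a function of $W_1$ and a function of $W'$. Hence
$$I(X_1^n;X_2^n|Q)\le I(W_1;W'|Q)\le I(W_1;W')\le nKC-H(W_1,W').$$
Lemma 1 follows from $H(W_1,W')\ge I(M;Y^n)$.

For Theorem 2, generate $V^n$ memorylessly from $(X_1^n,X_2^n)$. Then
$$I(M;Y^n)\le H(Q)+I(X_1^n,X_2^n;V^n|Q)+I(X_{[K]}^n;Y^n|V^n,Q).$$
The chain rule also gives
$$I(X_1^n,X_2^n;V^n|Q)\le I(X_1^n;X_2^n|Q)+I(X_1^n;V^n|X_2^n,Q)+I(X_2^n;V^n|X_1^n,Q).$$
Combine these with Lemma 1. Since both channels are memoryless and conditioning reduces entropy,
$$2I(M;Y^n)\le nK(C+C_0)+\sum_{i=1}^n\big[I(X_{[K],i};Y_i|V_i)+I(X_{1i};V_i|X_{2i})+I(X_{2i};V_i|X_{1i})\big].$$
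Each summand is at most the maximum in the theorem. ∎

### C. Proof of Proposition 1

With two rounds, the CP gives each of BSs 1 and 2 half of their common word, and gives every other BS its own word. BS 1 sends $b$ bits to BS 2 directly and $b$ bits through each other BS. BS 2 does the same in the opposite direction. This achieves $KC$.

For the upper bound, apply Theorem 2 with the variable $V$ that defines the MAC. We have $I(X_{[K]};Y|V)\le(K-2)C$. Given either $X_1$ or $X_2$, the variable $V$ has at most two values, so the other two terms are at most $1$ each.

For $K=3$, one round delivers $3.5b$ common bits and $2b$ bits for BS 3 as follows:

- BSs 1 and 2 each receive $b$ common bits and exchange them.
- BS 3 receives $b$ common bits and sends them to both.
- The CP sends another $b/2$ common bits directly to both.
- BS 3 receives $b$ of its own bits directly and $b/2$ through each of the others.

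Each fronthaul link carries $2b$ bits and each conferencing link at most $b$. ∎

### D. Auxiliary Lemmas

The first lemma removes the effect of erasures and of the order of the inputs.

**Lemma 2.** *Consider any code for either MAC of Section IV, and let $\kappa=\log(K!+1)$. There are functions $S$ and $Z^n\in\mathcal Z^n$ of the message such that $H(S)\le n\kappa$, the output $Y^n$ is a function of $(S,Z^n)$, and*
$$\tilde X_k:=\big(x_k(Z_1),\dots,x_k(Z_n)\big)$$
*is a function of $(S,X_k^n)$.*

*Proof.* In both constructions, a permutation $\sigma$ of the BSs induces a bijection $z\mapsto z^\sigma$ of $\mathcal Z$ such that $x_k(z^\sigma)$ is a function of $x_{\sigma(k)}(z)$. In the first, it permutes the pairs. In the second, it permutes the paths and possibly reverses them, which preserves both rules.

Let $S$ record, at each time, either that the output is erased or the permutation $\sigma$ for which BS $k$ sent the label $\sigma(k)$. Set $Z_i=Y_i^\sigma$ at unerased times, and let $Z_i$ be a fixed configuration at erased times. The three properties follow. ∎

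For $\lambda\ge1$, define
$$\Phi_\lambda(A;B|Q)=H(A,B|Q)-\lambda I(A;B|Q)=(1+\lambda)H(A,B|Q)-\lambda H(A|Q)-\lambda H(B|Q).$$
The second form and the chain rule give
$$\Phi_\lambda(A^N;B^N|Q)\le\sum_{i=1}^N\Phi_\lambda(A_i;B_i|Q,A^{i-1},B^{i-1}).\tag{4}$$

The next lemma is an entropy form of the classical spectral bound for inner products, as in Lindsey's lemma [16]. Its proof uses the duality between entropy and norm inequalities [17]. Mutual information that cannot be extracted was studied in [14], and incidence relations serve as examples of it in [15].

**Lemma 3.** *Let $d\ge2$ and $\lambda\ge1$. Let $A$ and $B$ take values in $\mathcal A,\mathcal B\subseteq\mathbb F_q^d$, with $\langle A,B\rangle=1$ almost surely. Then*
$$\Phi_\lambda(A;B)\le\max\big\{(d-1)\ell,\ \log(|\mathcal A||\mathcal B|)-(1+\lambda)\ell\big\}+1+\lambda .$$

*Proof.* Put $\theta=\lambda/(1+\lambda)\in[1/2,1)$, $f=P_A^\theta$ and $g=P_B^\theta$. By Jensen's inequality,
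$$\frac{\Phi_\lambda(A;B)}{1+\lambda}=\mathbb E\log\frac{f(A)g(B)}{P_{AB}(A,B)}\le\log\sum_{\langle a,b\rangle=1}f(a)g(b).$$
For $a\ne0$ and all $b$, let $G(a,b)=\mathbf 1\{\langle a,b\rangle=1\}-1/q$. The last sum equals $q^{-1}\|f\|_1\|g\|_1+f^{\mathsf T}Gg$. By Hölder's inequality, the first term is at most $q^{-1}(|\mathcal A||\mathcal B|)^{1-\theta}$.

Counting solutions of two linear equations gives $GG^{\mathsf T}=q^{d-1}I-q^{d-2}J$, where $J(a,a')$ indicates that $a$ and $a'$ are proportional. The matrix $J$ is positive semidefinite, so $\|G\|_{2\to2}\le q^{(d-1)/2}$. Also $\|G\|_{1\to\infty}\le1$. Riesz–Thorin interpolation gives
$$\|G\|_{1/\theta\to1/(1-\theta)}\le\|G\|_{1\to\infty}^{2\theta-1}\|G\|_{2\to2}^{2-2\theta}\le q^{(d-1)(1-\theta)}.$$
Since $\|f\|_{1/\theta}=\|g\|_{1/\theta}=1$, this bounds $f^{\mathsf T}Gg$. Bound the sum by twice the larger of the two estimates, and multiply its logarithm by $1+\lambda=1/(1-\theta)$. ∎

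### E. Proof of Theorem 3

*Two rounds.* For each pair $\{j,k\}$, the CP gives half of the coordinates of $u_{jk}$ to BS $j$ and the other half to BS $k$. They exchange these halves in the first round. In the second round, BS $j$ sends BS $k$ the $K-2$ products $\langle u_{kj},u_{ij}\rangle$. Every configuration can be sent in this way, so the rate is $\binom K2s\ell=KC$.

*One round.* Take a one-round code with conferencing capacity $C_0'$, and write $I(M;Y^n)=n(KC-\Delta)$. Let $Q'=(Q,S)$, with $Q$ from Lemma 1 and $S$ from Lemma 2. Then
$$H(Q')\le n(KC_0'+\kappa),\qquad I(\tilde X_1;\tilde X_2|Q')\le n(\Delta+\kappa).$$

From $Z^n$, form three lists over all times and all $j\ge3$:

- $D$ lists the vectors $u_{12}$;
- $A$ lists the vectors $(u_{1j},1)\in\mathbb F_q^{s+1}$;
- $B$ lists the vectors $(u_{2j},1-\langle u_{1j},u_{2j}\rangle)\in\mathbb F_q^{s+1}$.

The pair $(D,A)$ is a function of $\tilde X_1$, and $(D,B)$ is a function of $\tilde X_2$. Hence
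$$H(D|Q')+I(A;B|D,Q')\le n(\Delta+\kappa).\tag{5}$$

Corresponding entries of $A$ and $B$ have product $1$, and they range over sets of sizes at most $q^s$ and $q^{s+1}$. Apply (4) and Lemma 3 with $d=s+1$ and $\lambda=s$:
$$H(A,B|D,Q')\le n(K-2)(s\ell+s+1)+sI(A;B|D,Q').\tag{6}$$

The vectors $u_{jk}$ with $j,k\ge3$ have total entropy at most $n\binom{K-2}2s\ell$. Since $I(M;Y^n)\le H(Q')+H(Z^n|Q')$, inequalities (5) and (6) give
$$KC-\Delta\le KC_0'+\kappa+s(\Delta+\kappa)+(K-2)(s\ell+s+1)+\binom{K-2}2s\ell .$$
Using $KC=\binom K2s\ell$, this becomes
$$(K-1)s\ell-KC_0'\le(s+1)(\Delta+K-2+\kappa),$$
which proves (1).

Finally, let $\alpha<2-2/K$. Choose an even $s$ with $(K-1)s>K\alpha(s/2+K-2)$. For $C_0'=\alpha C_0$ and large $q$, the right side of (1) is below $KC$. ∎

### F. Proof of Theorem 4

Within one triple of BSs, each label occurs exactly once at each vertex position. Call the edges of that triple whose endpoints are labelled $j$ and $k$ a *class*. Each class has $m$ edges, one at each edge position.

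*Achievability.* On each path, the BS at the middle vertex receives its two vectors from the CP, which takes at most $7\ell$ bits. The BS at every other interior vertex receives $3\ell$ bits. These select its outer vector among the $q^3$ vectors that have product $1$ with its inner vector. In round $t$, the vertices at distance $t-1$ from the middle send their outer vectors outward.

After $r+1$ rounds, BS $k$ knows $x_k(z)$. Per triple, each of its BSs receives $(3m+1)\ell$ fronthaul bits, and each of its directed links carries $m/2$ vectors, or $2m\ell$ bits. The link constraints are therefore met. Each path has
$$(q^4-1)q^3(q^3-1)^{m-2}\ge2^{-m}q^{3m+1}$$
configurations. There are $3\binom K3$ paths, and $KC=3\binom K3(3m+1)\ell$. This proves the lower bound.

*Converse.* Take an $r$-round code, write $I(M;Y^n)=n(KC-\Delta)$ with $\Delta\geq0$, and apply Lemma 2. We write $a\lesssim b$ if $a\le b+O(n(1+\Delta))$, where the implied constant depends only on $K$ and $r$. We write $a\approx b$ if this holds in both directions.

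For an edge $e$, let $Z_e$ be its sequence of $n$ vectors in $Z^n$. Let $E_{jk}$ collect the $Z_e$ over all edges, in all triples, with endpoints labelled $j$ and $k$. Let $N_{jk}^{(t)}$ be the indices exchanged between BSs $j$ and $k$ through round $t$, and put $N_{jk}=N_{jk}^{(r)}$.

**Step 1: entropies of the classes.** At a single time, the three classes of a triple obey the following counts.

- One class has at most $q^{4m}$ values.
- Given one class, a second has at most $q^{3m+1}$ values, because all but one of its edges have a known neighbor.
- Given two classes, the third has at most $q^{2m+2}$ values. Its two terminal edges each have one known neighbor. Every other edge has two, whose vectors are linearly independent because they are distinct and have product $1$ with the same vector.

Expand $H(Z^n)$ by the chain rule over all classes, in any order. The resulting upper bounds sum to $nKC$, while $H(Z^n)\ge n(KC-\Delta-\kappa)$. So every term is $\approx$ its bound. In particular, the mutual information between disjoint sets of triples is $\approx0$, and
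$$H(\tilde X_k)\approx n\big(C+(K-1)C_0\big),\qquad H(E_{jk})\approx2nC_0 .\tag{7}$$

Suppose $e'$ is adjacent to an edge of $E_{jk}$. Given $E_{jk}$, the class of $e'$ has entropy $\approx(3m+1)n\ell$, which is the sum of the bounds for its individual edges. Hence
$$H(Z_{e'}|E_{jk})\approx3n\ell .\tag{8}$$

**Step 2: the received indices are nearly independent.** We have $H(\tilde X_k|T_k)\le n\kappa$. The entropies of the indices in $T_k$ sum to at most $n(C+(K-1)C_0)$. By (7), their joint entropy is $\approx$ this bound. It follows that
$$H(T_k|\tilde X_k)\approx0,\qquad \sum_tH(W_{kj}^{(t)})\approx nC_0,$$
and each index in $T_k$ has mutual information $\approx0$ with the remaining ones.

The indices of $T_k$ other than $W_{kj}^{(t)}$ determine everything that BS $k$ sends through round $t$. So, for distinct $i,j,k$,
$$I\big(W_{kj}^{(t)};\,N_{jk}^{(t-1)},W_{jk}^{(t)},N_{ik}^{(t)}\big)\approx0 .\tag{9}$$
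The chain rule now gives $H(N_{jk})\approx2nC_0$. Since $N_{jk}$ is a function of $T_j$ and also of $T_k$,
$$H(N_{jk}|\tilde X_j)\approx0,\qquad H(N_{jk}|\tilde X_k)\approx0 .\tag{10}$$

**Step 3: the transcript of a pair is equivalent to its shared vectors.** We show that
$$H(N_{jk}|E_{jk})\approx0,\qquad H(E_{jk}|N_{jk})\approx0 .\tag{11}$$

Write $N=N_{jk}$ and $D=E_{jk}$. Within the $K-2$ triples containing both $j$ and $k$, let $A$ collect the remaining vectors of BS $j$, and $B$ those of BS $k$. Then $\tilde X_j=(D,A,A')$, where $A'$ comes from triples that do not contain $k$. By Step 1 and (10),
$$H(N|D,A)\le I(A';\tilde X_k|D,A)+H(N|\tilde X_j)+H(N|\tilde X_k)\approx0 .$$
Similarly $H(N|D,B)\approx0$. Thus $I(N;A|D)$, $I(N;B|D)$ and $I(N;A,B|D)$ are all $\approx H(N|D)$, and
$$\Phi_2(A;B|D,N)\approx\Phi_2(A;B|D)+H(N|D).\tag{12}$$
Step 1 also gives
$$\Phi_2(A;B|D)\approx(K-2)\big[3(5m+3)-4(3m+1)\big]n\ell=(K-2)(3m+5)n\ell .\tag{13}$$

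To bound the left side of (12), fix a time and a triple $\{i,j,k\}$. Group the edges of $A$ and $B$ by their endpoint labelled $i$. There are $m+1$ groups, and we bound their terms in (4) conditionally on $D$.

- Two groups consist of a single edge with at most $q^3$ values. Pair it with a constant; the term is then at most $3\ell$.
- Two groups are pairs whose members have at most $q^3$ and $q^4$ values. By Lemma 3 with $d=4$ and $\lambda=2$, each term is at most $4\ell+3$.
- The other $m-3$ groups are pairs whose members have at most $q^3$ values each. By the same lemma, each term is at most $3\ell+3$.

Summing gives $\Phi_2(A;B|D,N)\lesssim(K-2)(3m+5)n\ell$. With (12) and (13), this yields $H(N|D)\approx0$. Since $H(N)\approx2nC_0\approx H(D)$, we also have $H(D|N)\approx0$. This proves (11).

**Step 4: undoing one round.** Call an edge $e$ with endpoint labels $j,k$ *settled at round $t$* if $H(Z_e|N_{jk}^{(t)})\approx0$. We claim that if $e$ and both its neighbors are settled at round $t\ge1$, then $e$ is settled at round $t-1$.

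Let $e'$ be the neighbor of $e$ at the endpoint labelled $k$, and let $i$ be its other label. Put $F=(N_{jk}^{(t-1)},W_{jk}^{(t)})$. Since $e$ and $e'$ are settled at round $t$, (9) gives
$$I(Z_e;Z_{e'}|F)\lesssim I\big(W_{kj}^{(t)};N_{ik}^{(t)}\,\big|\,F\big)\approx0 .$$
By (4) and Lemma 3 with $d=\lambda=4$, it follows that $H(Z_e,Z_{e'}|F)\lesssim3n\ell$. On the other hand, (8) and (11) give
$$H(Z_{e'}|Z_e,F)\ge H(Z_{e'}|E_{jk},N_{jk})\approx3n\ell .$$
Subtracting, we obtain $H(Z_e|N_{jk}^{(t-1)},W_{jk}^{(t)})\approx0$. The same argument at the other endpoint gives $H(Z_e|N_{jk}^{(t-1)},W_{kj}^{(t)})\approx0$.

For any random variables, $H(Z)\le I(W;W')+H(Z|W)+H(Z|W')$. Applying this conditionally on $N_{jk}^{(t-1)}$ and using (9),
$$H(Z_e|N_{jk}^{(t-1)})\lesssim I\big(W_{jk}^{(t)};W_{kj}^{(t)}\,\big|\,N_{jk}^{(t-1)}\big)\approx0 .$$
This proves the claim.

By (11), all $2r+2$ edges of a path are settled at round $r$. Each application of the claim gives up one edge at each end. After $r$ applications, the implied constants still depend only on $K$ and $r$, and the two middle edges are settled at round $0$.

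The transcript at round $0$ is empty, so a middle edge has $H(Z_e)\approx0$. But (8) gives $3n\ell\lesssim H(Z_e)$. Hence $\gamma\ell\le1+\Delta$ for some $\gamma=\gamma(K,r)>0$, which proves the upper bound. ∎
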